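# Epistemic Logic for Coalitions in Communication Networks: An Exact Criterion for Completeness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kane and Naumov axiomatized the knowledge of observers of single channels in a communication chain, and proposed a version of their axioms for coalitions of channels in a network. We determine when these axioms are complete. For every finite network and every family of coalitions that includes the single channels, with atomic propositions about each coalition, they are complete if and only if the family satisfies a graph-theoretic separation condition. The condition is also sufficient for finite coalitions in infinite, locally finite, connected networks, whichever atomic propositions are present. Finally, when all sets of channels of a finite connected network are coalitions, the logic is decidable if and only if the pairs of channels without a common party form a forest.

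## 1. INTRODUCTION

Consider the Telephone game of Kane and Naumov [10], played over the four channels of Figure 1. Each player receives a word and passes it on after changing at most one letter.

$$\bullet\xrightarrow{\quad 1\quad}\bullet\xrightarrow{\quad 2\quad}\bullet\xrightarrow{\quad 3\quad}\bullet\xrightarrow{\quad 4\quad}\bullet$$

**Figure 1: A chain with four channels.**

Suppose that one eavesdropper listens to the channels $A=\{1,2,3\}$ and another to $B=\{2,3,4\}$. We call such sets *coalitions* and write $\Box_A\varphi$ if $\varphi$ can be inferred from the messages on $A$. On the run $(byte,bite,cite,city)$, coalition $A$ knows that the last word is not $book$. It also knows facts about several messages at once, for instance that the first and third words differ.

Such facts depend on the protocol and the run. By contrast, the formula
$$\Box_A\Box_B\varphi\to\Box_B\Box_A\varphi \tag{1}$$
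holds under every protocol on this chain, because both sides say that $\varphi$ follows from messages 2 and 3.

The main theorem of [10] is a complete axiomatization for single channels in a chain. The conclusion of that paper adapts the axioms to coalitions in networks and leaves completeness open. Formula (1) can be derived from the adapted axioms by passing through $\Box_{\{2,3\}}$. Our results show that this modality matters. If the only coalitions are $A$, $B$, and the single channels, then some valid formula is unprovable. Once $\{2,3\}$ is added, every valid formula is provable.

Our main result is an exact criterion of this kind. We call a family of coalitions that includes the single channels *separable* if it meets the condition of Definition 6.

- The axioms are complete for every separable family (Theorem 1).
- They are incomplete for every other family, provided that there are atomic propositions about each coalition and that each channel lies in finitely many coalitions (Theorem 2). The second proviso is automatic in a finite network.

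A channel may join any finite number of parties, so broadcast channels are covered. The single channels of a connected network form a separable family. A family of intervals of a chain is separable exactly when it is closed under nonempty intersections. The family of all sets of channels of a finite network is separable exactly when there are no three channels that pairwise share no party.

For this last family we also find the exact boundary of decidability in connected networks (Theorem 3). It differs from the boundary of completeness: on a ring of five channels the axioms are complete, but the logic is undecidable.

The closest earlier work is by Naumov and Tao [13], who used network flows to extend the theorem of [10] to single channels in arbitrary connected graphs. Both that theorem and the theorem of [10] are special cases of Theorem 1. Lomuscio, van der Meyden, and Ryan [11] axiomatized individual knowledge in systems with independent local states.

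Several of our tools are borrowed. The splicing of runs is the multivalued dependency of database theory [3]. The protocol in Section 6 is built by the step-by-step method of algebraic logic [9], and we use a theorem of Brouwer and Kolen on hypergraphs [5, 6]. The counterexample in Section 7 is a parity argument in the style of Tseitin [15]. Section 8 uses results on two commuting $S_5$ modalities [8, 14] and on tilings [1, 2, 4]. Its triangle case is a form of the known undecidability of three commuting modalities [8, 12].

## 2. SYNTAX AND SEMANTICS

We identify a party with the set of channels attached to it. One set *meets* another if they intersect, and *misses* it otherwise.

**DEFINITION 1.** *A network $\Gamma$ is a set $E$ of channels together with a family of finite nonempty subsets of $E$, called parties. Each channel belongs to at least one and at most finitely many parties. Two distinct channels are adjacent if some party contains both. We require the adjacency graph to have finitely many components.*

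Paths and connected sets refer to the adjacency graph, and $N[C]$ denotes the set $C$ together with its neighbors. A *chain* is a network whose channels form a finite or infinite interval of integers and whose parties are the pairs of consecutive channels.

Fix a network and a family $\mathcal G$ of finite subsets of $E$, called *coalitions*, that contains all singletons. Fix also pairwise disjoint countable sets $P_A$ of atomic propositions, one for each $A\in\mathcal G$. These sets may be empty. In [10] and [13], only singletons have atomic propositions.

**DEFINITION 2.** *For $X\subseteq E$, the sets $\Phi(X)$ are the smallest sets such that*

1. *$\bot\in\Phi(X)$, and $\Phi(X)$ is closed under $\to$;*
2. *if $A\subseteq X$ is a coalition, then $P_A\subseteq\Phi(X)$ and $\Box_A\varphi\in\Phi(X)$ for all $\varphi\in\Phi(E)$.*

The set $\Phi(E)$ of all formulas is countable, and each formula lies in $\Phi(X)$ for some finite $X$. The other connectives and $\Diamond_A$ are the usual abbreviations.

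**DEFINITION 3.** *A protocol consists of a set $V_e$ of values for each channel $e$, a local condition $L_h\subseteq\prod_{e\in h}V_e$ for each party $h$, and a set $Tr(p)\subseteq\prod_{e\in A}V_e$ for each $A\in\mathcal G$ and $p\in P_A$. A run is a tuple $r\in\prod_{e\in E}V_e$ such that $r|_h\in L_h$ for all parties $h$.*

**DEFINITION 4.** *For $p\in P_A$, let $r\Vdash p$ if $r|_A\in Tr(p)$. Let $r\Vdash\Box_A\varphi$ if $r'\Vdash\varphi$ for all runs $r'$ that agree with $r$ on $A$. The Boolean clauses are classical.*

A formula is *valid* if it holds on all runs of all protocols, and *satisfiable* if its negation is not valid.

## 3. AXIOMS

A *cut at a coalition $S$* is a pair $(X,Y)$ such that $X\cup Y=E$, $X\cap Y=S$, and every party is contained in $X$ or in $Y$. Besides the propositional tautologies, the system has the following axioms.

1. Distributivity: $\Box_A(\varphi\to\psi)\to(\Box_A\varphi\to\Box_A\psi)$.
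2. Reflexivity: $\Box_A\varphi\to\varphi$.
3. Self-Awareness: $\varphi\to\Box_A\varphi$, for $\varphi\in\Phi(A)$.
4. Disjunction: $\Box_S(\varphi\vee\psi)\to\Box_S\varphi\vee\Box_S\psi$, for a cut $(X,Y)$ at $S$, $\varphi\in\Phi(X)$, and $\psi\in\Phi(Y)$.

The rules are Modus Ponens and Necessitation. Proofs use only coalitions from $\mathcal G$. A set of formulas is *consistent* if $\vdash\neg\sigma$ holds for no finite conjunction $\sigma$ of its members.

These are the axioms of [10, Sections 3 and 7.2], except for the Gateway axiom, which we derive below. We now state the condition that governs their completeness.

**DEFINITION 5.** *A gap of a coalition $A$ is a connected component of $E\setminus A$. A gap is a gap of some coalition. Gaps $C$ and $D$ are apart if $D$ misses $N[C]$.*

Each coalition has finitely many gaps, and they are pairwise apart.

For $\mathcal A\subseteq\mathcal G$, let $\Gamma+\mathcal A$ be the adjacency graph obtained by treating the members of $\mathcal A$ as additional parties. A coalition $S$ *separates* gaps $C$ and $D$ in $\Gamma+\mathcal A$ if it misses both and meets every path between them in that graph.

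**DEFINITION 6.** *For a set $K$ of gaps, let $\mathcal G_K$ be the family of coalitions that miss at least one member of $K$. The family $\mathcal G$ is separable if, for every finite set $K$ of two or more pairwise apart gaps, some coalition separates two members of $K$ in $\Gamma+\mathcal G_K$.*

For a finite network, this condition can be checked by finite search.

## 4. EXAMPLES

**PROPOSITION 1 (GATEWAY).** *If $(X,Y)$ is a cut at $S$, $A\subseteq X$ is a coalition, and $\varphi\in\Phi(Y)$, then $\vdash\Box_A\varphi\to\Box_S\varphi$.*

PROOF. Reflexivity and Necessitation give $\vdash\Box_S(\neg\Box_A\varphi\vee\varphi)$. By Disjunction, $\vdash\Box_S\neg\Box_A\varphi\vee\Box_S\varphi$. Apply Reflexivity to the first disjunct. □

In Figure 1, the pair $(A,B)$ is a cut at $S=\{2,3\}$, so Proposition 1 gives $\vdash\Box_A\Box_B\varphi\to\Box_S\Box_B\varphi$. The conclusion implies $\Box_S\varphi$, which implies $\Box_B\Box_A\varphi$ by two uses of Self-Awareness. This derives (1).

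**PROPOSITION 2.** *Suppose that the network is connected, each coalition is contained in a party, and nonempty subsets of coalitions are coalitions. Then $\mathcal G$ is separable.*

PROOF. Here $\Gamma+\mathcal G_K$ is the adjacency graph itself. Take distinct $C,D\in K$, where $C$ is a gap of $A$. Then $N[C]\setminus C$ is a nonempty subset of $A$ that separates $C$ from $D$. □

In particular, the singletons form a separable family in a connected network. For this family our axioms are derivable in the systems of [10] and [13] on their respective networks, so Theorem 1 will imply both earlier completeness theorems.

**PROPOSITION 3.** *Suppose that the network is a chain and the coalitions are nonempty intervals. Then $\mathcal G$ is separable if and only if it is closed under nonempty intersections.*

PROOF. Gaps are initial or final segments. Hence $K=\{C,D\}$, where $C=\{k:k<i\}$, $D=\{k:k>j\}$, and $i\le j$.

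Assume closure, and consider the parties together with the members of $\mathcal G_K$. None of these intervals meets both $C$ and $D$. Let $b$ be the greatest right end of one that meets $C$. Let $a$ be the least left end of one that extends beyond $b$. Then $i\le a\le b\le j$, and $[a,b]$ is a singleton or an intersection of two coalitions. None of the intervals reaches both below $a$ and above $b$, so $[a,b]$ separates $C$ from $D$.

Conversely, let two incomparable coalitions intersect in $[i,j]$, and define $C$, $D$, and $K$ as above. Both coalitions belong to $\mathcal G_K$, so each channel of $[i,j]$ is adjacent to both $C$ and $D$ in $\Gamma+\mathcal G_K$. A separating coalition must therefore equal $[i,j]$. □

The *disjointness graph* $\Delta$ has the channels as vertices, and joins two of them if they share no party.

**PROPOSITION 4.** *In a finite network, the family of all sets of channels is separable if and only if $\Delta$ has no triangle.*

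PROOF. Without a triangle, $K$ has just two members $C$ and $D$, and $E\setminus(C\cup D)$ separates them. If $a,b,c$ form a triangle, take $K=\{\{a\},\{b\},\{c\}\}$. Any two of these channels form a member of $\mathcal G_K$, so they cannot be separated. □

## 5. SOUNDNESS

We prove soundness for a class of structures wider than protocols. This class is used in each of the next three sections.

**DEFINITION 7.** *A model is a set of worlds with a valuation and an equivalence relation $\sim_A$ for each coalition $A$. Write $u\equiv_X v$ if $u\sim_A v$ for all coalitions $A\subseteq X$. We require the following.*

1. *If $u\sim_A v$, then $u\equiv_A v$.*
2. *The propositions in $P_A$ are invariant under $\sim_A$.*
3. *(Splicing) If $(X,Y)$ is a cut at $S$ and $u\sim_S v$, then some world $w$ satisfies $w\equiv_X u$ and $w\equiv_Y v$.*

Satisfaction in a model is the usual Kripke satisfaction.

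The runs of a protocol form a model, with $\sim_A$ interpreted as agreement on $A$. To splice $u$ and $v$, take the values of $u$ on $X$ and those of $v$ on $Y$. The result is a run because each party lies on one side of the cut.

**LEMMA 1.** *If $u\equiv_X v$, then $u$ and $v$ satisfy the same formulas of $\Phi(X)$.*

PROOF. These formulas are Boolean combinations of formulas that are invariant under $\sim_A$ for some coalition $A\subseteq X$. □

**LEMMA 2 (SOUNDNESS).** *Provable formulas hold at every world of every model. In particular, they are valid.*

PROOF. The rules and the first two axioms are standard, and Self-Awareness follows from Lemma 1. For Disjunction, suppose that $u\sim_S v$, $u\nVdash\varphi$, and $v\nVdash\psi$. Splicing gives a world in the same $\sim_S$-class at which, by Lemma 1, both formulas fail. □

## 6. COMPLETENESS

**THEOREM 1.** *Suppose that $\mathcal G$ is separable. For every world of every model, some run of some protocol satisfies exactly the same formulas. Every consistent set of formulas holds on some run, and thus every valid formula is provable.*

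We assume throughout this section that $\mathcal G$ is separable. The plan is to build a set of runs in stages and to label the runs by worlds. The difficulty is that each new run combines with the existing ones to produce further runs, all of which need compatible labels.

### 6.1 The Canonical Model

**LEMMA 3.** *Every consistent set holds at some world of some model.*

PROOF. Take the maximal consistent sets as worlds, with the usual valuation. Let $u\sim_A v$ mean $u\cap\Phi(A)=v\cap\Phi(A)$. Then $u\equiv_X v$ if and only if $u\cap\Phi(X)=v\cap\Phi(X)$. The first two conditions of Definition 7 are immediate.

If splicing fails for $u\sim_S v$, then $\vdash\neg\varphi\vee\neg\psi$ for some $\varphi\in u\cap\Phi(X)$ and $\psi\in v\cap\Phi(Y)$. Necessitation and Disjunction give $\vdash\Box_S\neg\varphi\vee\Box_S\neg\psi$. Since $\varphi\in u$, Reflexivity forces $\Box_S\neg\psi\in u$. Hence $\Box_S\neg\psi\in v$, which contradicts $\psi\in v$.

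Truth coincides with membership, by induction on formulas. If $\Box_A\psi\in u$, then $\psi$ belongs to every $v\sim_A u$, by Reflexivity. If $\Box_A\psi\notin u$, then $(u\cap\Phi(A))\cup\{\neg\psi\}$ is consistent. Otherwise $\vdash\sigma\to\psi$ for some $\sigma\in u\cap\Phi(A)$, and Necessitation, Distributivity, and Self-Awareness give $\vdash\sigma\to\Box_A\psi$. A maximal consistent extension of this set is the required witness. □

It remains to prove the first assertion of the theorem. Fix a model.

### 6.2 Consequences of Separability

**LEMMA 4 (FILLING).** *Let $K$ be a finite nonempty set of pairwise apart gaps. Let worlds $w_C$, for $C\in K$, satisfy $w_C\equiv_{E\setminus(C\cup D)}w_D$ for all $C,D\in K$. Then some world $w$ satisfies $w\equiv_{E\setminus C}w_C$ for all $C\in K$.*

PROOF. The case $|K|=1$ is trivial. Otherwise, let $S$ separate $C,D\in K$ in $\Gamma+\mathcal G_K$. Let $Z$ be the component containing $C$ after $S$ is deleted from this graph. Then $(X,Y)=(Z\cup S,E\setminus Z)$ is a cut at $S$. Moreover, $X$ misses $D$, $Y$ misses $C$, and each member of $\mathcal G_K$ is contained in $X$ or in $Y$.

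Since $w_C\sim_S w_D$, there is a world $w$ with $w\equiv_X w_D$ and $w\equiv_Y w_C$. Let a coalition $B$ miss some $C'\in K$. If $B\subseteq X$, then $w\sim_B w_D\sim_B w_{C'}$. If $B\subseteq Y$, then $w\sim_B w_C\sim_B w_{C'}$. □

A *$\beta$-cycle* in a hypergraph consists of $k\ge3$ distinct vertices in cyclic order and $k$ edges, where the $i$-th edge contains the $i$-th vertex, its successor, and no other of these vertices. We use the theorem of Brouwer and Kolen [6] (see also [5]): *a finite nonempty hypergraph without $\beta$-cycles has a vertex whose incident edges are linearly ordered by inclusion.*

**LEMMA 5.** *The gaps of a coalition $A$ can be listed as $C_1,\dots,C_m$ so that, for each $t$, the sets $\{i\le t: B\text{ meets }C_i\}$, where $B$ ranges over the coalitions meeting $C_t$, are linearly ordered by inclusion.*

PROOF. Form a hypergraph on the gaps of $A$, in which each coalition contributes the set of gaps that it meets. Suppose that it has a $\beta$-cycle, and let $K$ be the vertex set of a shortest one. The coalitions of this cycle belong to $\mathcal G_K$.

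Let $S$ separate $C,D\in K$ in $\Gamma+\mathcal G_K$. Then $S$ meets an interior gap of each of the two arcs from $C$ to $D$, since otherwise that arc would yield a path avoiding $S$. Walk from $C$ in both directions to the first gaps met by $S$. This portion of the cycle, closed up by $S$, is a $\beta$-cycle that omits $D$. This contradicts minimality.

So there is no $\beta$-cycle. Choose $C_m$ by the Brouwer–Kolen theorem, delete it, and repeat. □

The next lemma shows that one can move within a $\sim_A$-class by changing one gap at a time.

**LEMMA 6 (PATH).** *Let $u\sim_A v$, and list the gaps of $A$ as in Lemma 5. There are worlds $u_m=u,u_{m-1},\dots,u_0$ such that $u_{j-1}\equiv_{E\setminus C_j}u_j$ for $1\le j\le m$, and $u_0\equiv_E v$.*

PROOF. Put $U_j=E\setminus(C_1\cup\dots\cup C_j)$, so that $U_m=A$ and $U_0=E$. It suffices to show that if $u\equiv_{U_j}v$, then some $w$ satisfies
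$$w\equiv_{E\setminus C_j}u\quad\text{and}\quad w\equiv_{U_{j-1}}v. \tag{2}$$
For $j=1$ take $w=v$. Assume $j>1$.

Let $\mathcal A$ consist of the coalitions contained in $E\setminus C_j$ or in $U_{j-1}$. For each $i<j$ we have $\mathcal A\subseteq\mathcal G_{\{C_i,C_j\}}$, so some coalition $S_i$ separates $C_i$ from $C_j$ in $\Gamma+\mathcal A$. Note that $S_i\in\mathcal A$. Let $Z_i$ be the component containing $C_j$ after $S_i$ is deleted from $\Gamma+\mathcal A$. For $k<j$,
$$\text{a member of }\mathcal A\text{ that meets }C_k\text{ misses }Z_k. \tag{3}$$
Consequently, if $S_i$ meets $C_k$, then $Z_k\subseteq Z_i$.

Let $Z$ be an inclusion-minimal set among the $Z_i$, and let $H$ be the set of its neighbors outside $Z$ in $\Gamma+\mathcal A$. We claim that some coalition $T$ satisfies $H\subseteq T\subseteq U_j$.

Put $I=\{i<j:Z_i=Z\}$. Then $H\subseteq S_i$ for all $i\in I$. By the minimality of $Z$,
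$$\text{if }i\in I,\ k<j,\text{ and }S_i\text{ meets }C_k,\text{ then }k\in I. \tag{4}$$
If $H$ met $C_k$ for some $k<j$, then (4) would give $H\subseteq S_k$, although $S_k$ misses $C_k$. Also, $H$ misses $C_j$. Thus $H\subseteq U_j$.

If $H\subseteq A$, take $T=A$. Otherwise $H$ meets some $C_t$ with $t>j$, and so does every $S_i$ with $i\in I$. By Lemma 5, the sets $\{k<j:S_i\text{ meets }C_k\}$, for $i\in I$, are linearly ordered by inclusion. Let $T$ be an $S_i$ for which this set is least. If $T$ met $C_k$ for some $k<j$, then $k\in I$ by (4), and so $S_k$ would meet $C_k$ too. Hence $T\subseteq U_j$, which proves the claim.

The pair $(Z\cup T,(E\setminus Z)\cup T)$ is a cut at $T$, and each member of $\mathcal A$ lies on one of its sides. Start with $w=v$. For each minimal $Z$ in turn, replace $w$ by a world $w'$ with
$$w'\equiv_{Z\cup T}w\quad\text{and}\quad w'\equiv_{(E\setminus Z)\cup T}u.$$
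We check that these steps are possible and preserve $w\equiv_{U_{j-1}}v$. While this relation holds, we have $w\sim_T v\sim_T u$, so splicing applies. A coalition $B\subseteq U_{j-1}$ either lies in $Z\cup T$ or misses $Z$. In the first case $w'\sim_B w\sim_B v$. In the second case $B\subseteq U_j$, and $w'\sim_B u\sim_B v$.

Finally, let $B$ be a coalition that misses $C_j$. If $B\subseteq U_j$, then the final $w$ satisfies $w\sim_B v\sim_B u$. Otherwise, by (3), $B$ misses some minimal $Z$. The corresponding step makes $w\sim_B u$, and later steps preserve this because $B$ lies on one side of each cut. This proves (2). □

### 6.3 Doubling

An *assignment* is a function $E\to\mathbb N$. A set $R$ of assignments is *closed* if it contains every assignment that agrees, on each party, with some member of $R$.

**DEFINITION 8.** *Let $R$ be a finite set of assignments with values below $n$, let $b\in R$, and let $C$ be a gap. Let $\Lambda$ be the set of $r\in R$ that agree with $b$ on $N[C]$. For $r\in\Lambda$, obtain $r^*$ by changing all values on $C$ to $n$. The doubling of $R$ at $b$ along $C$ is*
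$$R'=R\cup\{r^*:r\in\Lambda\}.$$

Let $\rho_n$ be the operation that replaces the value $n$ at any channel $e$ by $b(e)$. It acts on each channel separately, fixes the members of $R$, and sends $r^*$ to $r$.

**LEMMA 7.** *If $R$ is closed, then so is $R'$.*

PROOF. Let $r$ agree with a member of $R'$ on each party. Then $\rho_n r\in R$, since $R$ is closed. If $r$ does not take the value $n$, then $r=\rho_n r$. Otherwise $r(e)=n$ for some $e\in C$, and $r$ agrees with $b^*$ on every party containing $e$. Since $C$ is connected, this agreement propagates to all of $N[C]$. Hence $\rho_n r\in\Lambda$ and $r=(\rho_n r)^*$. □

The following notion, analogous to a shelling of a simplicial complex, gives the order in which we label assignments.

**DEFINITION 9.** *A shelling of $R$ is a listing of $R$, together with a finite set $K(r)$ of pairwise apart gaps for each $r\in R$, such that*

- *(a) for each $D\in K(r)$, some assignment $r^D$ listed before $r$ agrees with $r$ outside $D$;*
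- *(b) each assignment listed before $r$ differs from $r$ at every channel of some $D\in K(r)$;*
- *(c) the first assignment differs from $r$ at every channel of every $D\in K(r)$.*

**LEMMA 8.** *If every member of $R$ begins a shelling of $R$, then every member of $R'$ begins a shelling of $R'$.*

PROOF. *Case 1: the first member is to be $r_0\in R$.* Take a shelling of $R$ that begins with $r_0$. Append the assignments $r^*$, in the order of the corresponding $r$, and put
$$K(r^*)=\{C\}\cup\{D\in K(r):D\text{ is apart from }C\}.$$
For (a), use $r$ for the gap $C$. For any other $D\in K(r^*)$, we have $r^D\in\Lambda$ and can use $(r^D)^*$.

For (b), the members of $R$ differ from $r^*$ everywhere on $C$. If $s^*$ precedes $r^*$, then $s$ differs from $r$ everywhere on some $D\in K(r)$. Since $s$ and $r$ agree on $N[C]$, this gap is apart from $C$, and it serves for $s^*$ and $r^*$ as well.

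Condition (c) holds on $C$ because $n$ is a new value, and it is inherited on the other gaps.

*Case 2: the first member is to be $r_0^*$.* Take a shelling of $R$ that begins with $r_0$. If $r\in\Lambda$, then $r$ agrees with $r_0$ on $N[C]$, so by (c) all gaps in $K(r)$ are apart from $C$.

For each $r\in\Lambda$, insert $r^*$ immediately before $r$. Assign the set $K(r)$ to $r^*$ and the set $K(r)\cup\{C\}$ to $r$. Leave the other sets unchanged. The new instances of (a) are witnessed by $(r^D)^*$ for the assignment $r^*$ and the gap $D$, and by $r^*$ for the assignment $r$ and the gap $C$.

Conditions (b) and (c) follow from three observations about $r,s\in R$. If $s\in\Lambda$, then $s^*$ differs from $r$ on all of $C$ and wherever $s$ does. Starring changes nothing on gaps apart from $C$. And, except for $r^*$ itself, everything listed before $r$ or $r^*$ has the form $s$ or $s^*$ with $s$ originally listed before $r$. □

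A map $f$ from assignments to worlds is *coherent* if $f(r)\sim_B f(s)$ whenever $r$ and $s$ agree on a coalition $B$.

**LEMMA 9 (EXTENSION).** *Suppose that $b$ begins a shelling of $R$, that $f$ is coherent on $R$, and that $y\equiv_{E\setminus C}f(b)$. Then $f$ extends to a coherent map on $R'$ with $f(b^*)=y$.*

PROOF. Use the shelling from Case 1 with $r_0=b$, and label the new assignments in order. We choose $f(r)$ so that
$$f(r)\equiv_{E\setminus D}f(r^D)\quad\text{for all }D\in K(r). \tag{5}$$
The first new assignment is $b^*$, and $K(b^*)=\{C\}$, so $y$ is a suitable choice. For a later $r$, the assignments $r^D$ and $r^{D'}$ agree outside $D\cup D'$. Coherence of the labels chosen so far therefore allows us to apply Lemma 4, which gives (5).

Suppose that an earlier assignment $s$ agrees with $r$ on a coalition $B$. By (b), $B$ misses some $D\in K(r)$. Then $r^D$ agrees with $s$ on $B$, and $f(r)\sim_B f(r^D)\sim_B f(s)$. Thus coherence is preserved. □

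### 6.4 The Protocol

Let $w_0$ be any world. Let $R_0$ contain only the zero assignment, and label it by $w_0$. We construct $R_0\subseteq R_1\subseteq\cdots$, where $R_n$ is a doubling of $R_{n-1}$ with new value $n$. Lemmas 7 and 8 apply at every stage.

A *task* is a pair $(r,\Box_A\psi)$ such that $f(r)\nVdash\Box_A\psi$. To perform it, choose $v\sim_A f(r)$ with $v\nVdash\psi$, and take a path from $f(r)$ as in Lemma 6. Double along $C_m,\dots,C_1$ in turn, first at $r$ and then each time at the image of the previous base. By Lemma 9, these images can be labeled $u_{m-1},\dots,u_0$. We obtain an assignment that agrees with $r$ on $A$ and whose label falsifies $\psi$.

Only countably many tasks arise, so we can arrange that each is eventually performed. Let $R_\infty=\bigcup_n R_n$, and define a protocol by
$$V_e=\{r(e):r\in R_\infty\},\qquad L_h=\{r|_h:r\in R_\infty\},$$
$$Tr(p)=\{r|_A:r\in R_\infty,\ f(r)\Vdash p\}\quad\text{for }p\in P_A.$$
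Every member of $R_\infty$ is a run. In an infinite network there may be other runs, which the next lemma controls.

**LEMMA 10.** *For every run $r$ and finite set $F\subseteq E$, some member of $R_\infty$ agrees with $r$ on $F$.*

PROOF. Choose a stage $n$ that bounds the values of $r$ on $F$. On each channel, let $\pi$ fix the values up to $n$ and act on a value $k>n$ by applying $\rho_k,\rho_{k-1},\dots,\rho_{n+1}$ in turn. Then $\pi$ maps $R_\infty$ into $R_n$. Hence $\pi r$ agrees on each party with a member of $R_n$. Since $R_n$ is closed, $\pi r\in R_n$, and $\pi r$ agrees with $r$ on $F$. □

**LEMMA 11.** *For $r\in R_\infty$, we have $r\Vdash\varphi$ if and only if $f(r)\Vdash\varphi$.*

PROOF. We use induction on $\varphi$. The atomic case follows from coherence, and the Boolean cases are immediate. If $f(r)\nVdash\Box_A\psi$, then the corresponding task supplies a run witnessing $r\nVdash\Box_A\psi$.

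Suppose that $f(r)\Vdash\Box_A\psi$, and let a run $r'$ agree with $r$ on $A$. Choose a finite $F\supseteq A$ with $\psi\in\Phi(F)$, and let $s\in R_\infty$ agree with $r'$ on $F$. Coherence gives $f(s)\Vdash\psi$. Hence $s\Vdash\psi$ by the induction hypothesis, and $r'\Vdash\psi$ by Lemma 1. □

Thus the zero assignment satisfies the same formulas as $w_0$. Together with Lemma 3, this proves Theorem 1. □

## 7. INCOMPLETENESS

**THEOREM 2.** *Suppose that each channel belongs to finitely many coalitions and that each set $P_A$ is infinite. If $\mathcal G$ is not separable, then some valid formula is unprovable.*

PROOF. Let $K=\{C_1,\dots,C_k\}$ violate Definition 6. There is a *finite* family $\mathcal A\subseteq\mathcal G_K$ such that no coalition separates two members of $K$ in $\Gamma+\mathcal A$.

To see this, consider two members of $K$ that are both missed by some coalition. They are joined by a path in $\Gamma+\mathcal G_K$, and only finitely many coalitions meet this path. For each of these that misses both gaps, choose a further path that avoids it. Let $\mathcal A$ consist of finitely many members of $\mathcal G_K$ that supply the edges of all the chosen paths.

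Let $C_i$ be a gap of $A_i$. Choose distinct atomic propositions $p_i$, about one channel of $C_i$, and $q_B\in P_B$, for $B\in\mathcal A$. With $\oplus$ denoting exclusive or, put
$$\theta=\Big(\bigoplus_{B\in\mathcal A}q_B\Big)\leftrightarrow\bigwedge_i p_i,\qquad
\chi=\Box_{A_1}\cdots\Box_{A_k}\theta\wedge\bigwedge_i(\neg p_i\wedge\Diamond_{A_i}p_i).$$
We show that $\neg\chi$ is valid but fails in a model.

**LEMMA 12.** *No run satisfies $\chi$.*

PROOF. Suppose that $r\Vdash\chi$. Choose runs $r_i\Vdash p_i$ that agree with $r$ on $A_i$. For $J\subseteq\{1,\dots,k\}$, let $r_J$ equal $r_i$ on $C_i$ for $i\in J$, and equal $r$ elsewhere. A party that meets $C_i$ lies in $C_i\cup A_i$ and meets no other member of $K$. Hence $r_J$ is a run. Changing the gaps one after another shows that $r_J\Vdash\theta$.

Now add the truth values of the two sides of $\theta$ over all $J$, modulo 2. The right side is true for exactly one $J$. Each $B\in\mathcal A$ misses some $C_i$, so the truth value of $q_B$ does not depend on whether $i\in J$. The left side therefore sums to 0, a contradiction. □

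Define the set of worlds
$$W=\Big\{(x,\ell)\in\mathbb F_2^k\times\mathbb F_2^{\mathcal A}:\ \mathbf 1\cdot\ell=\prod_i x_i\Big\},$$
where $\mathbf 1$ is the all-ones vector. Let $p_i$ mean $x_i=1$, let $q_B$ mean $\ell_B=1$, and make all other propositions false.

For $X\subseteq E$, let $M_X$ be the space of vectors $\lambda\in\mathbb F_2^{\mathcal A}$ that have a *witness*. This is a function $g:E\setminus X\to\mathbb F_2$ that

- takes equal values on adjacent channels,
- equals $\lambda_B$ on $B\setminus X$, for each $B\in\mathcal A$, and
- vanishes on each $C_i$ missed by $X$.

Write $(x,\ell)\approx_X(x',\ell')$ if $x_i=x_i'$ whenever $X$ meets $C_i$, and $\lambda\cdot\ell=\lambda\cdot\ell'$ for all $\lambda\in M_X$. For a coalition $A$, let $\sim_A$ be $\approx_A$.

**LEMMA 13.** *This structure is a model.*

PROOF. Restricting witnesses shows that $M_X$ grows with $X$. This gives the first condition of Definition 7, and shows that $\approx_X$ implies $\equiv_X$. The zero function witnesses that the unit vector at $B$ lies in $M_B$, and the second condition follows.

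Let $(X,Y)$ be a cut at $S$, and let $(x,\ell)\approx_S(x',\ell')$. The set $E\setminus S$ is the disjoint union of $E\setminus X$ and $E\setminus Y$, with no adjacency between them. So witnesses can be glued, and $M_X\cap M_Y\subseteq M_S$. There is therefore a linear functional $\Psi$ on $M_X+M_Y$ that equals $\lambda\cdot\ell$ on $M_X$ and $\lambda\cdot\ell'$ on $M_Y$.

Put $x_i''=x_i$ if $X$ meets $C_i$, and $x_i''=x_i'$ otherwise. A gap that meets both $X$ and $Y$ meets $S$, so $x_i''=x_i'$ whenever $Y$ meets $C_i$. It suffices to extend $\Psi$ to a functional $\lambda\mapsto\lambda\cdot\ell''$ with $\mathbf 1\cdot\ell''=\prod_i x_i''$, since $(x'',\ell'')$ is then the required splice.

If $X$ meets every $C_i$, then $x''=x$ and $\mathbf 1\in M_X$, so any extension works. The same holds symmetrically for $Y$.

Otherwise, $X$ misses some $D\in K$ and $Y$ misses some $C\in K$. We show that $\mathbf 1\notin M_X+M_Y$, so that the value at $\mathbf 1$ can be chosen freely. Suppose that $\mathbf 1=\lambda+\mu$, where $\lambda\in M_X$ and $\mu\in M_Y$ have witnesses $g_X$ and $g_Y$. Let $g$ equal $g_X$ on $E\setminus X$ and $1+g_Y$ on $E\setminus Y$.

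The function $g$ equals $\lambda_B$ on each $B\setminus S$ and takes equal values on adjacent channels. Hence it is constant along the paths of $\Gamma+\mathcal A$ that avoid $S$. But it is 0 on $D$ and 1 on $C$. Thus $S$ separates these gaps, contrary to the choice of $\mathcal A$. □

Formula $\theta$ holds throughout $W$. Since $k\ge2$, setting just one $x_i$ to 1 in the world $(0,0)$ produces another world. It is $\sim_{A_i}$-related to $(0,0)$ because $A_i$ misses $C_i$. Hence $(0,0)\Vdash\chi$. By Lemmas 2 and 12, the valid formula $\neg\chi$ is unprovable. □

**COROLLARY 1.** *For a finite network with infinitely many atomic propositions about each coalition, the axioms are complete if and only if $\mathcal G$ is separable.* □

## 8. DECIDABILITY

**THEOREM 3.** *Suppose that the network is finite and connected, all sets of channels are coalitions, and each single channel has infinitely many atomic propositions. Then validity is decidable if and only if $\Delta$ is a forest.*

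Larger coalitions need not have atomic propositions here, so the theorem applies to the language proposed in [10, Section 7.2]. It follows from the three lemmas below, which share its hypotheses. The gaps are now exactly the nonempty connected sets of channels.

**LEMMA 14.** *If $\Delta$ is a forest, then satisfiability is decidable.*

PROOF. Let $\Delta^+$ be the graph on the gaps that joins those which are apart. Since $\Delta$ has no 4-cycle, a gap with two or more channels has at most one neighbor in $\Delta^+$. So $\Delta^+$ is a forest. In particular, every coalition has at most two gaps.

Let $\Sigma$ be the set of subformulas of $\varphi$. A *type* is a subset of $\Sigma$ that respects the Boolean connectives and contains $\psi$ whenever it contains $\Box_A\psi$. A nonempty set of types is *$A$-good* if its members agree on $\Phi(A)$ and, whenever they omit $\Box_A\psi\in\Sigma$, one of them omits $\psi$.

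A *certificate* consists of a set $\Theta$ of types and, for each gap $C$, a family $\mathcal L_C$ of $(E\setminus C)$-good sets with union $\Theta$. It must satisfy two conditions.

1. Some member of $\Theta$ contains $\varphi$, and $\{t\}$ is $E$-good for each $t\in\Theta$.
2. For each edge $CD$ of $\Delta^+$, there is a set labeled by types and carrying commuting equivalence relations $Q_C$ and $Q_D$ with the following properties. The label sets of their classes are exactly the members of $\mathcal L_C$ and $\mathcal L_D$, respectively. The label set of each class of $Q_C\circ Q_D$ is $(E\setminus(C\cup D))$-good.

A protocol satisfying $\varphi$ gives a certificate: label the runs by their types, and let $Q_C$ be agreement outside $C$.

Condition 2 amounts to finitely many satisfiability questions about two commuting $S_5$ modalities, one for each label set that must occur. That logic is decidable and has the finite model property [8, 14]. Hence the existence of a certificate is decidable, and the labeled sets can be taken finite.

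Given a certificate, multiply each labeled set by $\mathbb N^3$. Let $Q_C$ change the first new coordinate freely, let $Q_D$ change the second, and keep the remaining new coordinates fixed. Now every member of $\mathcal L_C$ labels infinitely many $Q_C$-classes, and each label of a class occurs in it infinitely often.

These properties determine a countable labeled set with the single relation $Q_C$ up to isomorphism. The labeled set alone is determined by $\Theta$. Proceeding along the forest $\Delta^+$, we can therefore transport all the relations to one labeled set, including those for isolated vertices, so that condition 2 holds on every edge.

Let $\sim_A$ be the equivalence relation generated by the $Q_C$ for which $C$ misses $A$. Read the valuation off the labels. Consider a cut $(X,Y)$ at $S$. If one side is $E$, splicing is trivial. Otherwise $E\setminus X$ and $E\setminus Y$ are the two gaps of $S$, and the generators of $\sim_X$ commute with those of $\sim_Y$. Then $\sim_S$ is their composition, which gives splicing. So we have a model.

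Each $\sim_A$ preserves the part of the label in $\Phi(A)$. Goodness supplies witnesses for $\neg\Box_A\psi$ whether $A$ has zero, one, or two gaps. By induction, truth agrees with the labels on $\Sigma$. Proposition 4 and Theorem 1 now show that $\varphi$ is satisfiable. □

Write $\Diamond^e$ for $\Diamond_{E\setminus\{e\}}$. Call a proposition in $P_{E\setminus\{e\}}$ *$e$-blind*. We first prove undecidability with such propositions and then eliminate them.

**LEMMA 15.** *If $\Delta$ has a cycle and infinitely many $e$-blind propositions are available for each $e$, then satisfiability is undecidable.*

PROOF. *Case 1: $\Delta$ has a triangle $a,b,c$.* We reduce the undecidable problem of tiling $\mathbb N^2$ by a finite set of Wang tiles [4]. Use $c$-blind propositions for tiles, $a$-blind ones for horizontal colors, and $b$-blind ones for vertical colors. Use also $b$-blind propositions $h,h'$ and $a$-blind propositions $v,v'$. Assert under $\Box_\varnothing$ that

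- exactly one tile, one horizontal color, and one vertical color hold;
- $\Diamond^c h\wedge\Diamond^a h'\wedge\Diamond^c v\wedge\Diamond^b v'$;
- if $h$ (respectively $h'$) holds, the horizontal color is the right (left) color of the tile;
- if $v$ (respectively $v'$) holds, the vertical color is the top (bottom) color of the tile.

Given a tiling $\tau$, let $a,b,c$ carry arbitrary numbers $x,y,z$, and let the other channels be constant. Take the tile $\tau(x,y)$, the right color of $\tau(z,y)$ as the horizontal color, and the top color of $\tau(x,z)$ as the vertical color. Interpret $h,h',v,v'$ as $x=z$, $x=z+1$, $y=z$, $y=z+1$. This satisfies the formula.

Conversely, fix a satisfying run and keep its values outside $a,b,c$. The possible triples on these channels form a Cartesian product. Choose values with $h(x_i,z_i)$, $h'(x_{i+1},z_i)$, $v(y_j,z_j')$, and $v'(y_{j+1},z_j')$ for all $i,j\in\mathbb N$. The tiles at the pairs $(x_i,y_j)$ then form a tiling.

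*Case 2: $\Delta$ has no triangle.* Take an induced cycle $e_1,\dots,e_n$, where $n\ge4$. With indices taken modulo $n$, let
$$G=\langle s_1,\dots,s_n\mid s_i^2=1,\ s_is_{i+1}=s_{i+1}s_i\rangle.$$
This is the reflection group of a right-angled Euclidean or hyperbolic polygon. It contains the fundamental group of a closed orientable surface of genus at least one [7].

The domino problem is undecidable on these surface groups [2, 4]. Its undecidability passes from a finitely generated subgroup to the whole group, and the problem reduces to nearest-neighbor constraints [1]. Hence the following is undecidable: given symmetric relations $T_1,\dots,T_n$ on a finite alphabet, is there a coloring $\tau$ of $G$ with $(\tau(g),\tau(gs_i))\in T_i$ for all $g$ and $i$?

Use a proposition $p_i$ about $e_i$, and an $e_i$-blind proposition for each ordered pair in $T_i$. Assert under $\Box_\varnothing$ that, for each $i$, exactly one such pair holds and $\Diamond^{e_i}p_i\wedge\Diamond^{e_i}\neg p_i$. Call the first entry of this pair the *$i$-th symbol* if $p_i$ is false, and the second entry otherwise. Assert also that the $n$ symbols coincide.

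Given a coloring, take $G$ as the set of worlds, with $g\sim_A g'$ if $g^{-1}g'\in\langle s_i:e_i\notin A\rangle$. For any cut $(X,Y)$, the generators with $e_i\notin X$ commute with those with $e_i\notin Y$, so splicing holds. Let $p_i$ record the parity of the number of occurrences of $s_i$. At both $g$ and $gs_i$, let the $i$-th pair list their two colors, starting with the element where $p_i$ is false. This model satisfies the formula, so the formula is satisfiable by Proposition 4 and Theorem 1.

Conversely, given a satisfying protocol, we choose runs $r_g$ so that $r_g$ and $r_{gs_i}$ differ only at $e_i$ and disagree on $p_i$. We use induction on the word length of $g$, starting from any run. In a right-angled Coxeter group, the generators that shorten $g$ commute pairwise [7], so there are at most two of them.

If $s_i$ is the only one, obtain $r_g$ from $r_{gs_i}$ using $\Diamond^{e_i}$. If there are two, $s_i$ and $s_j$, then $g'=gs_is_j$ is two letters shorter than $g$. Modify $r_{g'}$ by taking the value at $e_i$ from $r_{g's_i}$ and the value at $e_j$ from $r_{g's_j}$. This is a run because no party contains both channels, and we take it as $r_g$. The common symbols of the runs $r_g$ form the required coloring. □

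**LEMMA 16.** *Satisfiability of formulas with single-channel and blind propositions reduces effectively to satisfiability of formulas with single-channel propositions only.*

PROOF. For each $e$-blind proposition $p$ in $\varphi$, fix a walk $e_1=e,e_2,\dots,e_m$ through adjacent channels that visits every channel. With fresh propositions $d_{p,i}$ about $e_i$, put
$$p^\dagger=\Diamond^{e_1}\big(d_{p,1}\wedge\Diamond^{e_2}(d_{p,2}\wedge\cdots\wedge\Diamond^{e_m}d_{p,m})\big).$$
Take a fresh proposition $o_c$ about each channel $c$, and let $o$ be their conjunction. Obtain $\varphi^\dagger$ by translating each blind $p$ as $p^\dagger$ and each $\Box_A\psi$ as $\Box_A(o\to\psi^\dagger)$.

If $o\wedge\varphi^\dagger$ is satisfiable, keep only the values that satisfy the propositions $o_c$, and give $p$ the truth values that $p^\dagger$ had. The resulting protocol satisfies $\varphi$.

Conversely, take a protocol satisfying $\varphi$. For each blind $p$ and each run $r\Vdash p$, put $r_0=r$, and obtain $r_i$ from $r_{i-1}$ by placing a new value $(p,r,i)$ on $e_i$. Add the restrictions of the $r_i$ to the local conditions. Let $o_c$ hold of the old values only, and let $d_{p,i}$ hold exactly of the values $(p,r,i)$. The runs that satisfy $o$ are exactly the old runs. It suffices to show that $p$ and $p^\dagger$ agree on them.

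Clearly, $p$ implies $p^\dagger$. Suppose that an old run $s$ satisfies $p^\dagger$, with successive witnesses $s_1,\dots,s_m$. The run $s_i$ has a value $(p,r,i)$ at $e_i$ and has no new value of larger index. The local conditions then force $s_i$ to agree with $r_i$ on $N[\{e_i\}]$. For $i>1$ this set contains $e_{i-1}$, so the run $r$ is the same for all $i$.

If a channel $c\ne e$ is first visited at step $i+1$, then $s(c)=s_i(c)=r_i(c)=r(c)$. Thus $s$ agrees with $r$ outside $e$, and $s\Vdash p$. □

## 9. CONCLUSIONS

### 9.1 Chains and Rings

When all sets of channels are coalitions, the results give the following classification. A *ring* is a network whose parties are the consecutive pairs in a cyclic order of the channels. The word "incomplete" refers to the language with atomic propositions about coalitions.

| Network | Axioms | Validity |
|---|---|---|
| Chain or ring with at most 4 channels | complete | decidable |
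| Ring with 5 channels | complete | undecidable |
| Finite chain with at least 5 channels | incomplete | undecidable |
| Ring with at least 6 channels | incomplete | undecidable |

Restricting the coalitions can restore completeness. By Proposition 3, the axioms are complete for the family of all finite intervals of a chain of any length. If the chain is read as a timeline, these coalitions are observers who each witness one period of history.

### 9.2 Remaining Questions

Theorem 2 relies on atomic propositions about coalitions. If only single channels have atomic propositions, separability is still sufficient for completeness, but we do not have an exact criterion. We also give no additional axioms for families that are not separable. Finally, Theorem 3 treats only the family of all sets of channels, and we leave open which other separable families have a decidable logic.

## REFERENCES

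[1] N. Aubrun, S. Barbieri, and E. Jeandel. About the domino problem for subshifts on groups. In *Sequences, Groups, and Number Theory*. Birkhäuser, 2018.

[2] N. Aubrun, S. Barbieri, and E. Moutot. The domino problem is undecidable on surface groups. In *MFCS*, 2019. arXiv:1811.08420.

[3] C. Beeri, R. Fagin, D. Maier, and M. Yannakakis. On the desirability of acyclic database schemes. *Journal of the ACM*, 30, 1983.

[4] R. Berger. The undecidability of the domino problem. *Memoirs of the AMS*, 66, 1966.

[5] J. Brault-Baron. Hypergraph acyclicity revisited. *ACM Computing Surveys*, 49, 2016. arXiv:1403.7076.

[6] A. E. Brouwer and A. W. J. Kolen. A super-balanced hypergraph has a nest point. Technical report, Mathematisch Centrum, Amsterdam, 1980.

[7] M. W. Davis. *The Geometry and Topology of Coxeter Groups*. Princeton University Press, 2008.

[8] D. M. Gabbay, A. Kurucz, F. Wolter, and M. Zakharyaschev. *Many-Dimensional Modal Logics: Theory and Applications*. Elsevier, 2003.

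[9] R. Hirsch and I. Hodkinson. *Relation Algebras by Games*. Elsevier, 2002.

[10] J. Kane and P. Naumov. Epistemic logic for communication chains. In *TARK*, 2013. arXiv:1310.6424.

[11] A. Lomuscio, R. van der Meyden, and M. Ryan. Knowledge in multiagent systems: initial configurations and broadcast. *ACM Transactions on Computational Logic*, 1, 2000.

[12] R. Maddux. The equational theory of $CA_3$ is undecidable. *Journal of Symbolic Logic*, 45, 1980.

[13] P. Naumov and J. Tao. Knowledge in communication networks. *Journal of Logic and Computation*, 27, 2017. arXiv:1501.03028.

[14] K. Segerberg. Two-dimensional modal logic. *Journal of Philosophical Logic*, 2, 1973.

[15] G. S. Tseitin. On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 1968.
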